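# Plateau in Linear Interpolation at Standard Initialization — A Hardness View of the Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line from a random initialization to the trained weights of a neural network, the loss and error often stay at chance level until close to the end. The existing theory of this plateau needs a small initialization, and it suggests that the curve says little about the difficulty of the task. We show that at standard initialization a hard task forces the plateau. Our result covers inputs with a Gaussian component, arbitrary labels, arbitrary training algorithms, and every architecture whose first layer reduces the dimension by at least half.

Suppose the labels cannot be predicted once the input is perturbed by noise of size $\nu$. Then the network is no better than chance at most points of the path, until a spectral measure of the first-layer update reaches order $\log(1/\nu)$. This threshold is sharp, up to constants, for every spectrum of the update. For Gaussian inputs and bounded updates, it follows that a curve without a plateau certifies polynomial-time learnability. In that setting the plateau is unavoidable exactly when low-degree polynomials do not correlate with the labels.

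## 1 Introduction

Goodfellow et al. (2014) plotted the loss along the segment joining the initial and final weights of a network. They found a smooth descent and inferred that their tasks were easy. On CIFAR-10 and ImageNet, Frankle (2020) found instead that the test loss and error stay near chance for most of the segment. Why does this plateau appear, and does the curve tell us anything about the task?

Wang et al. (2022) gave the first theory of the plateau. In a depth-$r$ network with small initialization, the signal at interpolation point $\alpha$ scales as $\alpha^r$ and is dominated by the output bias, which scales as $\alpha$. This mechanism has nothing to do with hardness. They also constructed an NP-hard objective, not a network loss, whose interpolation curve is convex. They observed a plateau at standard initialization too, and left its explanation open.

In this paper we prove that hardness produces a plateau at standard initialization. The mechanism needs neither depth nor biases, and it applies even to a training algorithm that knows the initialization exactly and has unlimited time. An easy task can have a plateau, as Wang et al. showed. In our setting, a hard task must have one.

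### 1.1 Our results

Our main result (Section 3) compares the interpolated network with the best classifier that sees only a slightly noisy input.

**Claim 1 (informal).** *Let $\sigma_i$ be the singular values of the learned part of the first layer at point $\alpha$, measured relative to the remaining initial part. While $\sum_i\log_+(C\sigma_i)\ll\log(1/\nu)$, most interpolated networks are no better than the Bayes classifier for inputs with noise $\nu$. Up to constants, this threshold cannot be improved.*

Theorems 1 and 2 make this precise. If the update has Frobenius norm $s$, the plateau extends to $\alpha=1-O(s/\sqrt{\log(1/\nu)})$. If it also has bounded rank, the plateau extends to $1-O(s\nu^{\Omega(1)})$. The trained network itself may have zero error.

Reading the result backwards justifies a form of the inference of Goodfellow et al.

**Claim 2 (informal).** *On Gaussian inputs, suppose some training procedure with a bounded first-layer update has error at most $e_0$ on a constant fraction of the path. Then polynomial regression reaches error $e_0+\epsilon$ in polynomial time. Every such procedure has a plateau if and only if the labels are uncorrelated with all polynomials of constant degree.*

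See Corollary 1 and Theorem 3. The update bound alone does not make a task easy, because a rank-one first layer can compute targets of arbitrarily high degree.

In Section 4 we show that weight decay supplies the bound on the update. We also give a task on which every global minimizer of a regularized depth-$r$ ReLU network has error $O(1/r)$ and a plateau of length at least $1-2^{-r/3}$.

Our results are lower bounds on population curves, so they do not exclude a loss barrier above chance level. They cover fully connected networks and patch embeddings with a narrow first layer. They do not cover the expanding convolutions of VGG. Appendix A.2 shows that a theorem for arbitrary architectures needs some restriction of this kind.

### 1.2 Related works

**Linear interpolation.** Lucas et al. (2021) gave sufficient conditions for monotonicity and verified them for lazily trained wide networks and certain two-layer linear models. Vlaar and Frankle (2022) found experimentally that the shape of the curve does not predict test accuracy, and that more weight decay produces a plateau. The closest theorem to ours is that of Wang et al. (2022), which assumes a small initialization and, for the error, a gap between the biases. We know of no earlier theorem deriving a plateau from the hardness of the task.

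**Noise sensitivity and learning.** The link between noise stability, low-degree weight and efficient learning is classical (Linial et al., 1993; Benjamini et al., 1999; Klivans et al., 2008), and Section 3.1 uses it. Ma and Ying (2021) related perturbations of the first layer to perturbations of the input. Our difficulty is that the perturbation here is the initialization, on which the trained weights depend.

**Cancelling known noise.** Known interference can be neutralized (Costa, 1983), but less well when its scale is unknown (Khisti et al., 2007). The parameter $\alpha$ plays the role of that scale. Our bound uses the proof of Cartan's minimum modulus estimate (Levin, 1996), in a fractional moment form reminiscent of Aizenman and Molchanov (1993). Our matching example resembles the feedback scheme of Schalkwijk and Kailath (1966).

## 2 Preliminaries

**Tasks:** An input is a matrix $X\in\mathbb R^{d\times P}$ whose columns are patches. Fully connected networks have $P=1$. We assume $X=Z+G$, where $G$ has independent $\mathcal N(0,1)$ entries and $Z$ is independent of $G$ with an arbitrary law. After rescaling, this includes any distribution blurred by any amount of isotropic Gaussian noise. The label $y\in[k]$, with $k\ge2$, has an arbitrary conditional law given $(Z,G)$. The task is *Gaussian* if $Z=0$, and *balanced* if $y$ is uniform.

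For $\nu\in(0,1)$ and an independent copy $G'$ of $G$, define the noisy input
$$X_\nu=Z+\rho G+\nu G',\qquad \rho=\sqrt{1-\nu^2}.$$
Let $\mathrm{Err}_\nu$ and $\mathrm{Ent}_\nu$ be the smallest error and cross-entropy of any predictor of $y$ from $X_\nu$. On a balanced, noise-sensitive task they are near the chance levels $1-1/k$ and $\log k$.

**Networks:** A network has logits $h(WX;\phi)$, where $W\in\mathbb R^{n\times d}$ with $n\le d/2$, and $h$ is any measurable map. The initial matrix $W_0$ has independent $\mathcal N(0,1/d)$ entries. Any other variance is covered by measuring $W$ in the corresponding units. The initialization of $\phi$ is arbitrary.

**Linear interpolation:** Let $\theta=(W,\phi)$. The task is fixed before $\theta^{(0)}$ is drawn. The trained parameters $\theta^{(T)}$ may depend in any measurable way on the task, on $\theta^{(0)}$, and on other randomness such as a training set. We write $\gamma_{\rm error}(\alpha)$ and $\gamma_{\rm loss}(\alpha)$ for the error and cross-entropy of $\theta^{[\alpha]}=(1-\alpha)\theta^{(0)}+\alpha\theta^{(T)}$ on a fresh example.

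Choose any $\kappa\in[0,1]$ and write $W^{(T)}=\kappa W_0+\Delta$. The natural choices are $\kappa=1$ without weight decay and $\kappa=0$ after long training with it. For $\alpha<1$, the matrix $W^{[\alpha]}$ is a positive multiple of
$$W_t:=W_0+t\Delta,\qquad t=t(\alpha):=\frac{\alpha}{1-\alpha+\kappa\alpha}\le\frac{\alpha}{1-\alpha}.$$
Define the *log-gain* of the update, and the point where it passes $B$, by
$$\mathcal G(\alpha)=\sum_i\log_+\big(300\,t(\alpha)\,\sigma_i(\Delta)\big),\qquad \alpha_B=\sup\{\alpha\in[0,1):\mathcal G(\alpha)\le B\}.$$

**Notations:** Singular values $\sigma_i(\cdot)$ are in decreasing order, and $\|\cdot\|$ is the spectral norm for matrices. We write $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Plateau for every training algorithm

We first state the main theorem. Its proof is in Appendix B.

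**Theorem 1.** *Consider any task, network and training procedure as in Section 2. For $B\ge1$ and $\nu\in(0,1)$, let $\varepsilon=C\sqrt k\,(\nu^{c/B}+e^{-cd})$. Then*

1. $\displaystyle \mathbb E\int_0^{\alpha_B}\big(\mathrm{Err}_\nu-\gamma_{\rm error}(\alpha)\big)_+\,d\alpha\le\varepsilon$;
2. *if $\varepsilon\le1/2$, then* $\displaystyle \mathbb E\int_0^{\alpha_B}\big(\mathrm{Ent}_\nu-\gamma_{\rm loss}(\alpha)\big)_+\,d\alpha\le\varepsilon\log(k/\varepsilon)+2\varepsilon$.

The theorem bounds the area by which each curve dips below the noisy Bayes level. If the curve is non-increasing, its dip at any $\alpha<\alpha_B$ is at most this area divided by $\alpha_B-\alpha$. The bound does not depend on the number of patches, or on the depth, width and weights of the later layers.

For fixed $k$, fixed accuracy and large $d$, we can take $B$ of order $\log(1/\nu)$. The definition of $\mathcal G$ and the inequality $\log_+a\le a^2$ give
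$$\|\Delta\|_F\le s\ \Longrightarrow\ 1-\alpha_B\le 300s/\sqrt B,\tag{1}$$
$$\sigma_1(\Delta)\le s,\ \ \sigma_{q+1}(\Delta)\le\beta\ \Longrightarrow\ 1-\alpha_B\le300\max(\beta,\,se^{-B/q}).\tag{2}$$
The second bound allows a full-rank update consisting of a small bulk and a few spikes of size $\nu^{-\Omega(1)}$.

Intuitively, $W_0$ mixes irrelevant input directions into every neuron, and this hides the fine structure of the labels. The proof has two obstacles.

**Training can cancel the noise.** Since $\Delta$ depends on $W_0$, it can remove the noise from some neurons at any chosen $\alpha$. Such a cancellation makes a determinant small, and this determinant is analytic in $t$. Its growth is controlled by $\mathcal G$, so it can be very small only on a set of small measure.

**No direction need be irrelevant.** The labels may depend on all coordinates of all patches. We encode their high-degree part as a positive operator on a tensor power of $\mathbb R^d$. For moderate degrees, most directions carry little of this operator and can serve as irrelevant ones. For very high degrees, a quantum de Finetti theorem reduces the problem to one direction at a time.

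The next theorem shows that the log-gain is the right quantity. Its proof is in Appendix A.1.

**Theorem 2.** *Fix $\nu\in(0,1)$, $\kappa\in[0,1]$, $n\le d/2$ and $s_1\ge\dots\ge s_n\ge0$. There are a balanced binary Gaussian task with $\mathrm{Err}_\nu\ge0.499$, a network and a training procedure with the following property. With probability at least $1-2e^{-cd}$, we have $\sigma_i(\Delta)\le s_i$ for all $i$, and for all $\alpha\in(0,1)$,*
$$\gamma_{\rm error}(\alpha)\le C\nu^{-1/2}\exp\Big(-\frac12\sum_i\log_+\frac{t(\alpha)s_i}{3}\Big).$$

So for every spectrum, the plateau can end once the sum exceeds $\log(1/\nu)$ by a large constant. For example, take $\kappa=0$ and let $q\asymp\log(1/\nu)$ of the $s_i$ equal $s/\sqrt q$, where $s^2\le q\le n$. The error is then below $0.01$ on a final interval of length $\Omega(s/\sqrt{\log(1/\nu)})$, which matches (1).

### 3.1 Plateau and hardness of learning

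We now turn Theorem 1 into a statement about algorithms. The proofs are in Appendix C.

**Corollary 1.** *Consider a Gaussian task, and let $B\ge1$, $\delta,\epsilon\in(0,1)$ and $d\ge C\log(k/(\delta\epsilon))$. Suppose that for some network and training procedure, with probability at least $1/2$, the set $\{\alpha\le\alpha_B:\gamma_{\rm error}(\alpha)\le e_0\}$ has measure at least $\delta$. Then an algorithm that knows only $k,B,\delta,\epsilon$ finds a randomized classifier of expected error at most $e_0+\epsilon$, using $(dP)^{(k/(\delta\epsilon))^{O(B)}}$ samples and arithmetic operations.*

If $\|\Delta\|_F\le s$, the set of good points may lie anywhere in $[0,1]$. Indeed, by (1), taking $B=1+(600s/\delta)^2$ discards at most $\delta/2$ of it. The training procedure in the hypothesis need not be efficient.

We can also characterize the tasks that force a plateau. For a Gaussian task, let $\Lambda_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of the vector $(\Pr[y=i\mid X])_{i\in[k]}$.

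**Theorem 3.** *For a sequence of balanced Gaussian tasks with $P=1$, fixed $k$ and $d\to\infty$, the following are equivalent.*

1. *$\Lambda_j\to0$ for every fixed $j\ge1$.*
2. *For every fixed $s$ and every sequence of networks and training procedures with $\|\Delta\|_F\le s$,*
$$\mathbb E\int_0^1\big(1-1/k-\gamma_{\rm error}(\alpha)\big)_+\,d\alpha\to0.$$

*When they hold, the limit in (2) also holds with $\log k-\gamma_{\rm loss}(\alpha)$ inside the positive part.*

## 4 Training with weight decay

In this section we show that standard training satisfies the update bound. The proofs are in Appendix D.

**Proposition 1.** *Take a fully connected ReLU network of any depth, with biases initialized at zero. Run gradient flow on the average cross-entropy of any training set plus $\frac\lambda2\|\theta\|^2$, for time $T\ge(\log n)/(2\lambda)$. If $\|W_0\|\le2$, then $\|W^{(T)}\|_F^2\le4+(\log k)/\lambda$.*

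The condition on $W_0$ holds with probability at least $1-2e^{-cd}$. So Theorem 1 and (1) apply with $\kappa=0$, whether or not training has converged.

At a local minimizer we can say more. The cancellation in Theorem 2 places weight on irrelevant directions, and weight decay removes that weight.

**Latent tasks:** Let $x=(u,\xi)\in\mathbb R^d$. The vector $u$ has dimension at most $d/4$ and an arbitrary law, and $\xi$ is standard Gaussian and independent of $(u,y)$. The network is $h(Wx+b;\phi)$, with $n\le d/2$. The objective is the population cross-entropy plus $\frac\lambda2\|W\|_F^2+\frac{\lambda'}2\|b\|^2$, with $0\le\lambda'<\lambda$, plus any penalty on $\phi$.

**Theorem 4.** *On a latent task, with probability at least $1-2e^{-cd}$ over $W_0$, the following holds for every local minimizer $\theta^{(T)}$ with finite objective and every $\alpha\in[0,1)$. The error and loss of $\theta^{[\alpha]}$ are at least those of the Bayes predictor of $y$ from $u+\tau g$, where $g$ is an independent standard Gaussian vector and*
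$$\tau=\frac{1-\alpha}{20+10\|W^{(T)}\|}.$$

Tsikouras et al. (2025) proved, for smooth networks, that second-order stationary points put no weight on $\xi$. We use a derivative-free version of their lemma, which covers ReLU.

**Corollary 2.** *Let $x\sim\mathcal N(0,I_d)$ with $d\ge8$, let $\varphi$ be the angle of $(x_1,x_2)$, and let $y=\operatorname{sign}\cos(2^{r-2}\varphi)$, where $r\ge3$. Take a depth-$r$ ReLU network with hidden widths at least $4$ and first width at most $d/2$. Penalize all weights with $\lambda=r^{-2}$ and all biases with $\lambda'=\lambda/2$. Global minimizers exist, and each has loss and error $O(1/r)$. With probability at least $1-2e^{-cd}$, all of them satisfy, for all $\alpha\in[0,1)$,*
$$\gamma_{\rm error}(\alpha)\ge\tfrac12-e^{-c2^r(1-\alpha)^2/r},\qquad \gamma_{\rm loss}(\alpha)\ge\log2-e^{-c2^r(1-\alpha)^2/r}.$$

For large $r$, these networks solve the task but are at chance up to $\alpha=1-2^{-r/3}$. For comparison, the $\alpha^r$ mechanism with a fixed ratio of bias gap to signal gives a plateau of length $1-\Theta(1/r)$.

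## 5 Conclusion

For networks with a narrow first layer and a controlled update, noise sensitivity of the task forces a plateau at standard initialization. On Gaussian inputs, the absence of a plateau therefore certifies that the task is easy. A plateau in one run does not certify hardness, but an unavoidable plateau is equivalent to the failure of low-degree polynomials. Wide first layers and overlapping convolutions remain open, and a theory for them will have to use the structure of the later layers.

## A Examples for the sharpness of the plateau bound

We use one fact about the initialization throughout the appendices. For an $n\times D$ standard Gaussian matrix with $n\le D$, each of the events $\sigma_1>\sqrt D+\sqrt n+a$ and $\sigma_n<\sqrt D-\sqrt n-a$ has probability at most $e^{-a^2/2}$ (Davidson and Szarek, 2001). Taking $a=\sqrt d/20$ gives the following.

**Fact 1.** *Fix a subspace $V\subseteq\mathbb R^d$ of dimension at least $3d/4$. With probability at least $1-2e^{-d/800}$, we have $\|W_0\|\le2$ and $\sigma_n(W_0|_V)\ge1/10$. On this event there is $R\in\mathbb R^{d\times n}$ with range in $V$ such that $W_0R=I$ and $\|R\|\le10$.*

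### A.1 Cancelling the initialization along the path

**Proof of Theorem 2.** Let $P=1$, $\omega=4/\nu$ and $y=\operatorname{sign}\sin(\omega x_1)$. Given the noisy input, $x_1$ is Gaussian with variance $\nu^2$. The Fourier series of the square wave gives
$$|\mathbb E[y\mid X_\nu]|\le\frac4\pi\sum_{j\text{ odd}}\frac{e^{-8j^2}}j<0.001.$$
Hence $\mathrm{Err}_\nu\ge0.499$.

Let $w_1,\dots,w_n$ be the rows of $W_0$, and let $w_0$ be the first coordinate vector. Let row $i$ of $\Delta$ be $(s_i/3)w_{i-1}$, so that each neuron reports the noise in the previous one. If $\|W_0\|\le2$, the matrix with rows $w_0,\dots,w_{n-1}$ has norm at most $3$. Thus $\sigma_i(\Delta)\le s_i$.

Give $h$ one scalar parameter, initialized at $0$ and trained to $1$. On the path this parameter equals $\alpha$, so $h$ can compute $t$. Let $q$ be the number of indices with $ts_i/3>1$, and let $\pi_i=\prod_{j\le i}(ts_j/3)$. The claim is trivial if $q=0$. Otherwise $h$ forms the telescoping sum
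$$\hat x=\sum_{i=1}^q\frac{(-1)^{i-1}}{\pi_i}(W_tx)_i=x_1+\frac{(-1)^{q-1}}{\pi_q}\langle w_q,x\rangle$$
and predicts $\operatorname{sign}\sin(\omega\hat x)$.

For any $a>0$, a mistake requires that $x_1$ be within $a$ of a zero of $\sin(\omega\,\cdot)$, or that $|\hat x-x_1|>a$. These events have probability at most $C\omega a$ and $2/(\pi_qa)$. Choosing $a=(\omega\pi_q)^{-1/2}$ proves the theorem. ∎

### A.2 The roles of the width and the input noise

If $n\ge d$, then $W_0$ is almost surely injective. If the inputs have finite support, then $W_0$ is almost surely injective on that support. In either case, freeze the first layer and use the random-feature head from the proof of Theorem 3. The error is then arbitrarily close to the Bayes error at every $\alpha>0$, although $\Delta=0$. So neither the width restriction nor the continuous input component can simply be dropped.

## B Proof for the plateau

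For a fixed matrix $W$, let $\mathrm{TV}(W)$ be the total variation distance between the laws of $(y,WX)$ and $(y,WX_\nu)$. A *$J$-state* is a positive semidefinite operator on $(\mathbb R^d)^{\otimes J}$ that has trace at most one and commutes with permutations of the factors. Let $Q_\alpha$ be the orthogonal projector onto the row space of $W^{[\alpha]}$. Theorem 1 rests on two statements.

**Lemma 1 (Reduction to states).** *Let $J=\lceil1/\nu\rceil$. There are $J$-states $\Gamma_z$, determined by the task and $\nu$, such that every $W$ with row-space projector $Q$ satisfies*
$$\mathrm{TV}(W)\le\sqrt k\,\Big(\nu+\mathbb E_Z\big[\operatorname{tr}(\Gamma_ZQ^{\otimes J})^{1/2}\big]\Big).$$

**Proposition 2.** *For every fixed $J$-state $\Gamma$ and every $B\ge1$,*
$$\mathbb E\int_0^{\alpha_B}\operatorname{tr}(\Gamma Q_\alpha^{\otimes J})\,d\alpha\le C(J^{-c/B}+e^{-cd}).$$

**Proof of Theorem 1.** Apply Proposition 2 to each $\Gamma_z$. By Lemma 1, Fubini's theorem and Cauchy–Schwarz,
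$$\mathbb E\int_0^{\alpha_B}\mathrm{TV}(W^{[\alpha]})\,d\alpha\le\varepsilon.$$
The network $\theta^{[\alpha]}$ has error at least $\mathrm{Err}_\nu$ when run on $X_\nu$. So $\gamma_{\rm error}(\alpha)\ge\mathrm{Err}_\nu-\mathrm{TV}(W^{[\alpha]})$, which proves part 1.

For part 2, mix the predicted distribution with the uniform one, giving the latter weight $\varepsilon$. This raises the loss by at most $-\log(1-\varepsilon)\le2\varepsilon$ and confines it to $[0,\log(k/\varepsilon)]$. Running the mixed predictor on $X_\nu$ gives
$$\mathrm{Ent}_\nu\le\gamma_{\rm loss}(\alpha)+2\varepsilon+\mathrm{TV}(W^{[\alpha]})\log(k/\varepsilon).$$
Integrating proves part 2. ∎

### B.1 From labels to states

**Proof of Lemma 1.** By convexity of total variation, we may condition on $Z=z$. Let $p_i(G)=\Pr[y=i\mid z,G]$ and $p_i^Q=\mathbb E[p_i\mid QG]$. Let $G_\nu=\rho G+\nu G'$, and let $U_\rho$ be the Gaussian noise operator, which multiplies the degree-$j$ Hermite component by $\rho^j$.

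The matrices $WX$ and $WX_\nu$ are the same function of $QG$ and $QG_\nu$, respectively, and $QG$ and $QG_\nu$ have the same law. The label probabilities given $QG$ are $p_i^Q$, and given $QG_\nu$ they are $U_\rho p_i^Q$. The conditional distance is therefore at most
$$\frac12\sum_i\|p_i^Q-U_\rho p_i^Q\|_{L^1}\le\sqrt k\,\Big(\sum_i\|p_i^Q-U_\rho p_i^Q\|_{L^2}^2\Big)^{1/2}.$$

Identify the degree-$j$ component of $p_i$ isometrically with a symmetric tensor $\Phi_{ij}\in(\mathbb R^d\otimes\mathbb R^P)^{\otimes j}$. Then $\sum_{i,j}\|\Phi_{ij}\|^2=\sum_i\mathbb Ep_i^2\le1$. Conditioning on $QG$ acts on this tensor as $(Q\otimes I_P)^{\otimes j}$. For $j<J$ we have $1-\rho^j\le j\nu^2\le\nu$, so
$$\sum_i\|p_i^Q-U_\rho p_i^Q\|_{L^2}^2\le\nu^2+\sum_i\sum_{j\ge J}\|(Q\otimes I_P)^{\otimes j}\Phi_{ij}\|^2.$$

For each $i$ and each $j\ge J$, take the partial trace of $\Phi_{ij}\Phi_{ij}^\top$ over everything except the first $J$ copies of $\mathbb R^d$. The sum $\Gamma_z$ of these operators is a $J$-state. Omitting the last $j-J$ projectors can only increase each norm above, so the double sum is at most $\operatorname{tr}(\Gamma_zQ^{\otimes J})$. ∎

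### B.2 Cancellation is rare along a line

For $R$ as in Fact 1, put $M=\Delta R$, so that $W_tR=I+tM$. For all but finitely many $t$ we can define
$$\Pi_t=I-R(I+tM)^{-1}W_t.$$
This matrix moves a vector into $\ker W_t$ by adding a correction from $V$. It satisfies $W_t\Pi_t=0$ and $\Pi_tR=0$. If $Q$ projects onto the row space of $W_t$, then $\Pi_t^\top Q=0$. Hence every vector $v$ satisfies
$$\|Qv\|^2\le\|v\|^2-\|\Pi_t^\top v\|^2/\|\Pi_t\|^2.\tag{3}$$
The next lemma bounds $\|\Pi_t\|$. It is deterministic, which is why $\Delta$ may depend on $W_0$.

**Lemma 2 (Rare cancellation).** *Suppose $\|W_0\|\le2$, $W_0R=I$ and $\|R\|\le10$. For all $\Delta$, $\kappa$ and $B,S\ge1$, the set $\{\alpha<\alpha_B:\|\Pi_{t(\alpha)}\|>S\}$ has measure at most $CS^{-1/(4B)}$.*

**Proof.** Fix $a>0$ with $\sum_i\log_+(300a\sigma_i(\Delta))\le B$. We first prove
$$\int_0^a\|\Pi_t\|^{1/(4B)}\,dt\le Ca.\tag{4}$$

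*Removing the small singular values.* Split the singular value decomposition as $\Delta=\Delta'+\Delta''$, where $\Delta''$ contains the $q$ singular values above $1/(100a)$. For complex $|\zeta|\le4a$ we have $\|\zeta\Delta'R\|\le0.4$. Thus
$$I+\zeta M=(I+\zeta\Delta'R)(I+N(\zeta)),\qquad N(\zeta)=\zeta(I+\zeta\Delta'R)^{-1}\Delta''R,$$
and the first factor has an inverse of norm at most $2$.

For $i\le q$ we have $\sigma_i(I+N)\le1+80a\sigma_i(\Delta)\le300a\sigma_i(\Delta)$. For $i>q$ we have $\sigma_i(I+N)\le1$. So the product of any subset of the singular values of $I+N$ is at most $e^B$.

The function $D(\zeta)=\det(I+N(\zeta))$ is analytic near the disc $|\zeta|\le4a$, and on this disc
$$D(0)=1,\qquad|D(\zeta)|\le e^B,\qquad\|(I+\zeta M)^{-1}\|\le2e^B/|D(\zeta)|.$$

*Lower bounding the determinant.* Let $\zeta_1,\dots,\zeta_\ell$ be the zeros of $D$ in $|\zeta|\le2a$, with multiplicity. Jensen's formula gives $\ell\log2\le B$, so $\ell\le2B$. Let
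$$D_1(\zeta)=D(\zeta)\prod_{i=1}^\ell\frac{2a}{\zeta-\zeta_i}.$$
We have $|D_1|\le e^B$ on the circle $|\zeta|=4a$, and hence inside it. Also $|D_1(0)|\ge1$. So $B-\log|D_1|$ is nonnegative and harmonic on $|\zeta|<2a$, and it is at most $B$ at the origin. Harnack's inequality bounds it by $3B$ on $|\zeta|\le a$. Therefore, for $t\in[0,a]$,
$$\|(I+tM)^{-1}\|\le2e^{3B}\prod_{i=1}^\ell\frac{2a}{|t-\zeta_i|}.$$

If $\ell\ge1$, the bound $1/(4B)\le1/(2\ell)$ and the AM–GM inequality give
$$\prod_{i=1}^\ell\Big(\frac{2a}{|t-\zeta_i|}\Big)^{1/(4B)}\le1+\frac1\ell\sum_{i=1}^\ell\Big(\frac{2a}{|t-\zeta_i|}\Big)^{1/2}.$$
The right side has integral at most $5a$ over $[0,a]$. If $\ell=0$, the product equals one. Since $\|W_t\|\le2+e^B\le2e^B$, we also have $\|\Pi_t\|\le1+20e^B\|(I+tM)^{-1}\|$. This proves (4).

*Changing variables.* We have $d\alpha/dt=(1+(1-\kappa)t)^{-2}$. Since $\kappa t\le1$, this is at most $4(1+t)^{-2}$. Split the range of $t$ into $[0,1]$ and the intervals $[2^{j-1},2^j]$, truncating the last one if the range is bounded. Applying (4) at each right endpoint gives
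$$\int_0^{\alpha_B}\|\Pi_{t(\alpha)}\|^{1/(4B)}\,d\alpha\le C\sum_{j\ge0}2^{-j}\le C.$$
Markov's inequality completes the proof. ∎

### B.3 The kernel of the initialization

Let $K$ be the orthogonal projector onto $\ker W_0$.

**Lemma 3 (Random kernel).** *For $\beta\in[0,1]$ and $m\ge1$,*
$$\big\|\mathbb E(I-\beta K)^{\otimes m}\big\|\le e^{-\beta m/4}+3m^3/d.$$

**Proof.** In law, $K=\sum_{i\in\mathcal S}o_io_i^\top$, where $(o_i)$ is a uniformly random orthonormal basis and $\mathcal S$ is an independent uniform subset of $[d]$ of size $d-n\ge d/2$.

Average over $\mathcal S$ first. The result is diagonal in the basis $o_{i_1}\otimes\dots\otimes o_{i_m}$. If a tuple has $\ell$ distinct indices, its entry is at most the average product of $\ell$ of the numbers $1-\beta\mathbf 1_{i\in\mathcal S}$, drawn without replacement. By Maclaurin's inequality this is at most $(1-\beta/2)^\ell$. If no index occurs three times, then $\ell\ge m/2$ and the entry is at most $e^{-\beta m/4}$.

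The other entries are at most one. The projector onto their basis vectors is dominated by a sum of $\binom m3$ operators, each acting as $\sum_i(o_io_i^\top)^{\otimes3}$ on three factors and as the identity on the rest.

By the formula for sixth moments on the sphere, $\mathbb E(o_1o_1^\top)^{\otimes3}$ is the sum of the $15$ pairing operators divided by $d(d+2)(d+4)$. Six of these are permutations and have norm one. The other nine contract one pair of indices and have norm $d$. Hence $\|\mathbb E\sum_i(o_io_i^\top)^{\otimes3}\|\le15/d$. Finally, $15\binom m3\le3m^3$. ∎

### B.4 Proof of Proposition 2

Let $m=\lfloor J^{1/16}\rfloor$ and $\eta=(\log m)/m$. The quantity to be bounded is at most one. By enlarging $C$, we may therefore assume $d\ge8$, $m\ge3$ and $B\le m$. Let $\Gamma_m$ and $\Gamma_1$ be the partial traces of $\Gamma$ onto $m$ factors and one factor. Every projector $Q$ satisfies $\operatorname{tr}(\Gamma Q^{\otimes J})\le\operatorname{tr}(\Gamma_mQ^{\otimes m})$.

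Given a subspace $V$ as in Fact 1, call $\alpha\in(0,\alpha_B)$ *good* if the event of Fact 1 holds and $\|\Pi_{t(\alpha)}\|^2\le1/\eta$. By Lemma 2, the expected measure of the other points of $(0,\alpha_B)$ is at most
$$C\eta^{1/(8B)}+2e^{-d/800}\le C(J^{-c/B}+e^{-cd}).\tag{5}$$
We choose $V$ and bound the trace at good points in two cases.

**Case 1: $J\le d^4$.** Here $d\ge m^4$. Let $V$ be spanned by the eigenvectors of $\Gamma_1$ with eigenvalue at most $4/d$. Its dimension is at least $3d/4$, and it does not depend on $W_0$.

Fix a good $\alpha$ and write $t=t(\alpha)$ and $Q=Q_\alpha$. Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ contains the singular values above $1/(100t)$. Each of these contributes more than one to $\mathcal G(\alpha)$, so $\operatorname{rank}\Delta''\le B\le m$.

Define $\Pi'$ in the same way as $\Pi_t$, with $\Delta'$ in place of $\Delta$. Since $\Pi_tR=0$, we have $\Pi_t\Pi'=\Pi_t$. Since $(W_0+t\Delta')\Pi'=0$, it follows that
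$$\Pi_t-\Pi'=-R(I+tM)^{-1}t\Delta''\Pi'.$$
So the range $F$ of $\Pi_t-\Pi'$ lies in $V$ and has dimension at most $m$.

Because $W_0K=0$, we have $\Pi'K=(I-E)K$, where
$$E=R(I+t\Delta'R)^{-1}t\Delta',\qquad\|E\|\le1/9.$$
For $v\perp F$ this gives
$$\|\Pi_t^\top v\|^2=\|\Pi'^\top v\|^2\ge\|K(I-E)^\top v\|^2\ge\tfrac12\|Kv\|^2-\tfrac1{81}\|v\|^2.$$
Let $H$ be the orthogonal projector onto $F^\perp$. By (3),
$$HQH\preceq HAH,\qquad A:=e^{\eta/81}\big(I-\tfrac\eta3K\big).\tag{6}$$
The positive matrix $A$ depends only on $W_0$, and $\|A\|^m\le m^{1/81}$.

Next we remove $H$. Let $Y=\Gamma_m^{1/2}$. The projector $I-H^{\otimes m}$ is dominated by the sum of the $m$ operators that apply $I-H$ to a single factor. Since $F\subseteq V$,
$$\|(I-H^{\otimes m})Y\|_F^2\le m\operatorname{tr}\big(\Gamma_1(I-H)\big)\le4m^2/d\le4/m^2.$$
Tensor powers preserve the order of positive semidefinite matrices. So (6) and two triangle inequalities give
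$$\begin{aligned}\|Q^{\otimes m}Y\|_F&\le\|(A^{1/2})^{\otimes m}H^{\otimes m}Y\|_F+\frac2m\\&\le\|(A^{1/2})^{\otimes m}Y\|_F+\frac2m\big(1+\|A\|^{m/2}\big).\end{aligned}$$
Squaring, we obtain
$$\operatorname{tr}(\Gamma_mQ^{\otimes m})\le2\operatorname{tr}(\Gamma_mA^{\otimes m})+32/m.$$
The right side depends on neither $\Delta$ nor $\alpha$. By Lemma 3,
$$\mathbb E\operatorname{tr}(\Gamma_mA^{\otimes m})\le m^{1/81}\big(m^{-1/12}+3/m\big)\le4m^{-1/15}.$$
Adding (5) proves the proposition in this case.

**Case 2: $J>d^4$.** We may assume $\operatorname{tr}\Gamma=1$. Theorem II.7 of Christandl et al. (2007) states that the $m$-factor partial trace of a permutation-invariant density matrix on $(\mathbb C^d)^{\otimes J}$ is within $4d^2m/J$, in trace norm, of a mixture of powers $\Sigma^{\otimes m}$ of density matrices on $\mathbb C^d$. Here this distance is at most $4J^{-1/4}$.

Write $\Sigma$ as a mixture of rank-one projectors $vv^*$. By convexity, $(\operatorname{tr}\Sigma Q)^m$ is at most the corresponding average of $\|Qv\|^{2m}$. So there is a law of unit vectors $v\in\mathbb C^d$, depending only on $\Gamma$, such that every projector $Q$ satisfies
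$$\operatorname{tr}(\Gamma_mQ^{\otimes m})\le\mathbb E_v\|Qv\|^{2m}+4J^{-1/4}.$$

Fix $v$ and take $V=\{\operatorname{Re}v,\operatorname{Im}v\}^\perp$, which has dimension at least $d-2\ge3d/4$. Then $R^\top v=0$, so $\Pi_t^\top v=v$. At a good $\alpha$, inequality (3) gives $\|Q_\alpha v\|^{2m}\le(1-\eta)^m\le1/m$. Add (5) and average over $v$. ∎

## C Proof for the connection to hardness

In this section the task is Gaussian, and $p_i=\Pr[y=i\mid X]$. The label probabilities given $X_\nu$ are $U_\rho p_i$.

**Proof of Corollary 1.** Choose $\nu=(\delta\epsilon/k)^{CB}$, so that the $\varepsilon$ of Theorem 1 is at most $\delta\epsilon/4$. The hypothesis gives $\frac\delta2(\mathrm{Err}_\nu-e_0)_+\le\varepsilon$. Hence $\mathrm{Err}_\nu\le e_0+\epsilon/2$.

Let $\ell=\lceil2\nu^{-2}\log(8/\epsilon)\rceil$, so that $\rho^\ell\le\epsilon/8$. Draw $N=\lceil64(dP+1)^\ell/\epsilon^2\rceil$ examples. Estimate each Hermite coefficient of each $p_i$ up to degree $\ell$ by its empirical average, and multiply the degree-$j$ estimates by $\rho^j$. Call the resulting polynomials $\hat p_i$.

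For each orthonormal Hermite polynomial, the variances of the $k$ estimates sum to at most $1/N$. Therefore
$$\mathbb E\sum_i\|\hat p_i-U_\rho p_i\|_{L^2}^2\le(dP+1)^\ell/N+\rho^{2\ell}\le\epsilon^2/32.$$
Given a test input $X$, generate $X_\nu$ and predict $\arg\max_i\hat p_i(X_\nu)$. The error exceeds $\mathrm{Err}_\nu$ by at most $2\,\mathbb E\max_i|\hat p_i-U_\rho p_i|\le\epsilon/2$. ∎

**Proof of Theorem 3.** Assume the first statement. For fixed $\nu$, the quantity $\chi=\sum_{j\ge1}\rho^{2j}\Lambda_j$ tends to zero by dominated convergence. We have $\mathrm{Err}_\nu\ge1-1/k-\sqrt\chi$. Bounding relative entropy by the chi-square divergence also gives $\mathrm{Ent}_\nu\ge\log k-k\chi$.

By Theorem 1 and (1), the expected area for the error has limit superior at most $300s/\sqrt B+C\sqrt k\,\nu^{c/B}$. Let $\nu\to0$ and then $B\to\infty$. The loss is handled in the same way, using part 2 of Theorem 1.

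Conversely, suppose that $\Lambda_j\ge\Lambda>0$ along a subsequence, for some fixed $j\ge1$. Take $n=\lfloor d/2\rfloor$ and freeze the first layer, so that $\kappa=1$ and $\Delta=0$. Let $Q$ project onto the row space of $W_0$. Averaging over a random subset of a random basis, as in Lemma 3, gives for large $d$
$$\mathbb EQ^{\otimes j}\succeq\prod_{i=0}^{j-1}\frac{n-i}{d-i}\,I\succeq3^{-j}I.$$
So the expected Bayes accuracy from $W_0x$ is
$$\mathbb E\max_ip_i^Q\ge\mathbb E\sum_i(p_i^Q)^2\ge1/k+3^{-j}\Lambda.$$

Let $h$ consist of frozen ReLU units with independent Gaussian weights and biases, followed by a linear readout initialized at zero. Train the readout by least squares against $(p_i^Q)_i$. ReLU units span a dense subspace of $L^2$ (Hornik, 1991), and their random parameters are almost surely dense as the width grows. At sufficient width, the expected accuracy is therefore at least $1/k+3^{-j}\Lambda/2$.

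The logits at $\alpha$ are $\alpha$ times the trained logits. So the accuracy is the same for every $\alpha>0$, and the second statement fails. ∎

## D Proof for training with weight decay

**Proof of Proposition 1.** Let $\psi$ collect $W$ and all the biases. The logits $f$ are positively homogeneous of degree one in $\psi$. Hence the derivative of $f$ in the direction $\psi$ equals $f$, whatever value is assigned to the derivative of ReLU at zero.

Convexity of the cross-entropy $\ell$ gives $\langle\nabla\ell(f),f\rangle\ge\ell(f)-\ell(0)\ge-\log k$. So the time derivative of $\|\psi\|^2$ is at most $2\log k-2\lambda\|\psi\|^2$. It follows that
$$\|W^{(T)}\|_F^2\le e^{-2\lambda T}\|W_0\|_F^2+(\log k)/\lambda.$$
Finally, $\|W_0\|_F^2\le4n$ and $e^{-2\lambda T}\le1/n$. ∎

**Proof of Theorem 4.** Split the columns of the trained matrix as $W^{(T)}=(W^u,W^\xi)$. We first show that $W^\xi=0$. Hold $\phi$ fixed and drop its penalty. The objective is then nonnegative, and we call its value at the minimizer $L_0$.

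For small $\beta>0$ and an independent copy $\xi'$ of $\xi$, replace $W^\xi$ by $\sqrt{1-\beta^2}\,W^\xi$ and $b$ by $b+\beta W^\xi\xi'$. Averaged over $\xi'$, the cross-entropy is unchanged. So the average objective equals
$$L_0-\tfrac12(\lambda-\lambda')\beta^2\|W^\xi\|_F^2.$$
With probability $1-o(\beta^2)$, the new parameters lie in a neighborhood where the objective is at least $L_0$. By nonnegativity, the average is at least $L_0-o(\beta^2)$. Hence $W^\xi=0$.

Now apply Fact 1, with $V$ spanned by the coordinates of $\xi$. On its event,
$$W^{[\alpha]}x=Au+(1-\alpha)W_0^\xi\xi$$
for a matrix $A$ with $\|A\|\le2+\|W^{(T)}\|$. The second term is Gaussian and independent of $(u,y)$. Its covariance is at least $(1-\alpha)^2I/100\succeq\tau^2AA^\top$.

Jointly with $y$, the vector $W^{[\alpha]}x$ therefore has the law of $A(u+\tau g)$ plus independent Gaussian noise. So the interpolated network is a randomized predictor from $u+\tau g$, and it cannot beat the Bayes predictor. ∎

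**Proof of Corollary 2.** The objective is continuous and coercive, so a global minimizer exists. We bound its value by a folding construction in the style of Montúfar et al. (2014).

Let $u=(x_1,x_2)$ and $\omega=2^{r-2}$, and take $\varphi\in(-\pi,\pi]$. Four ReLU units can implement a rotation of the plane followed by $(a,b)\mapsto(a,|b|)$. So $r-1$ hidden layers can preserve $\|u\|$ and produce the angles
$$\varphi_1=|\varphi|,\qquad\varphi_{i+1}=|\varphi_i-\pi/2^i|\quad(1\le i\le r-2).$$
Each step preserves $\cos(\omega\varphi_i)$ up to a fixed sign. The last angle is uniform on $[0,\pi/\omega]$ and independent of $\|u\|$. For a suitable sign, the linear readout $\pm\|u\|\sin(\pi/(2\omega)-\varphi_{r-1})$ therefore has sign $y$. We set the other logit to zero.

This network has no biases, and each weight matrix has squared Frobenius norm at most $8$. Multiply every matrix by $4$. The total squared norm is then at most $128r$. The margin is at least $2^{r+2}\|u\|U$, where $U$ is uniform on $[0,1]$ and independent of $\|u\|$. So the loss is at most
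$$\mathbb E\exp(-2^{r+2}\|u\|U)\le2^{-r-2}\,\mathbb E\|u\|^{-1}\le2^{-r}.$$
The minimum objective is thus at most $65/r$. Every global minimizer has loss at most $65/r$, error at most $65/(r\log2)$, and $\|W^{(T)}\|_F^2\le130r$.

Every angular frequency of $y$ is a nonzero multiple of $\omega$. So $y$ is orthogonal to all polynomials of degree below $\omega$, as in the construction of Diakonikolas et al. (2020). Consequently
$$\mathbb E\big[\mathbb E[y\mid u+\tau g]^2\big]\le(1+\tau^2)^{-\omega}.$$
The Bayes error from $u+\tau g$ is then at least $\frac12-(1+\tau^2)^{-\omega/2}$, and the Bayes loss is at least $\log2-(1+\tau^2)^{-\omega}$. Theorem 4 applies with $c(1-\alpha)/\sqrt r\le\tau\le1$, which gives both bounds. ∎
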